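\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Zer}{\operatorname{Zer}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}
\begin{frontmatter}
\title{\textbf{Tikhonov Regularized Normal S-Iteration: Necessary and Sufficient Conditions on the Relaxation Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

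\begin{abstract}
We study the Tikhonov regularized normal S-iteration for two nonexpansive operators on a real Hilbert space. Dixit, Sahu, Gautam and Som have proved that it converges strongly to the common fixed point of least norm when the relaxation parameters $\theta_n$ stay away from $0$, stay away from $1$, and have bounded variation. Keeping any one of these three assumptions, we determine exactly when their theorem remains true: for every Bohr set $\Lambda$, the sum of $\theta_n(1-\theta_n)$ over the elements of $\Lambda$ in an interval must tend to infinity with the length of the interval. Thus one operator may be skipped on a suitable set of iterations of density arbitrarily close to one, while skipping it on another set of arbitrarily small density destroys convergence. The criterion follows from a convergence theorem which also covers vanishing relaxation parameters and a quasi-nonexpansive inner operator. For relaxation parameters of bounded variation, we obtain a necessary and sufficient condition for each given regularization sequence as well. Finally, we apply the results to splitting algorithms and give examples.
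\end{abstract}
\end{frontmatter}

\section{Introduction}

In what follows, $\HH$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its inner product and $\|\cdot\|$ is its norm. Splitting methods turn a monotone inclusion in $\HH$ into a fixed point equation for a nonexpansive operator. A system of two inclusions then leads to the following problem.

\begin{Problem}\label{prob}
Given nonexpansive operators $\cS,\cT:\HH\to\HH$ with $\Omega:=\Fix(\cS)\cap\Fix(\cT)\ne\emptyset$, find the element $\proj_\Omega(0)$ of least norm in $\Omega$.
\end{Problem}

For a single operator, strong convergence can be enforced by moving each iterate slightly towards an anchor. This idea is due to Halpern \cite{Halpern} and has been developed by Wittmann \cite{Wittmann} and Xu \cite{Xu}, among others. Bo\c{t} et al.\ \cite{Bot} have used it as a Tikhonov regularization of the Mann method. For Problem \ref{prob}, Dixit et al.\ \cite{Dixit} have regularized the normal S-iteration in the same way:
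\begin{equation}\label{alg}
y_{n+1}=\cS\big[(1-\theta_n)e_ny_n+\theta_n\cT(e_ny_n)\big],\qquad n\in\mathbb N.
\end{equation}
We always take $e_n,\theta_n\in[0,1]$ and write
\[
\alpha_n=1-e_n,\qquad \gamma_n=\theta_n(1-\theta_n).
\]
Their main result \cite[Theorem 3.1]{Dixit} states that $y_n\to\proj_\Omega(0)$ if
\begin{enumerate}
\item[(i)] $0<\alpha_n<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
\item[(ii)] $0<\underline\theta\le\theta_n\le\overline\theta<1$ and $\sum|\theta_{n+1}-\theta_n|<\infty$.
\end{enumerate}
The closest other results known to us are the following.
\begin{itemize}
\item Dinis and Pinto \cite{Dinis} have studied the alternating Halpern--Mann iteration, which in Hilbert spaces is (\ref{alg}) after a translation and a change of variables. They have proved strong convergence in CAT(0) spaces under essentially the conditions (i) and (ii). Leu\c{s}tean and Pinto \cite{Leustean} have obtained rates of asymptotic regularity under the same conditions.
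\item Two-step methods of this form with $\theta_n\to0$ are used for hierarchical fixed point problems \cite{Cianciaruso,Hussain}. Their analysis relies on assumptions about differences of consecutive parameters.
\item Suzuki \cite{Suzuki} has shown that Halpern's method needs no variation condition when the operator is averaged. Garcia Falset et al.\ \cite{Falset} and Aoyama \cite{Aoyama} have proved results of this kind for convex combinations of two operators, one of them strongly quasi-nonexpansive. These arguments do not cover (\ref{alg}), where the outer operator $\cS$ may be an isometry.
\end{itemize}

In this paper we find the weakest hypothesis that can replace (ii). Suppose that $\limsup\theta_n<1$ or $\liminf\theta_n>0$; each of the three requirements in (ii) implies this on its own. Theorem \ref{T2} shows that the conclusion of \cite[Theorem 3.1]{Dixit} holds for all $\{e_n\}$ satisfying (i) \emph{if and only if}, for every Bohr set $\Lambda\subset\mathbb N$,
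\[
\lim_{L\to\infty}\ \inf_{n\in\mathbb N}\ \sum_{k\in\Lambda,\ n\le k<n+L}\theta_k(1-\theta_k)=\infty .
\]
For instance, one may take $\theta_n=1/2$ when the fractional part of $n^2\sqrt2$ is below $0.001$ and $\theta_n=0$ otherwise. One may not take $\theta_n=1/2$ when the fractional part of $n\sqrt2$ is above $0.001$ and $\theta_n=0$ otherwise.

For a given $\{e_n\}$, the numbers $\gamma_n$ may also tend to zero. We show that $\{\gamma_n\}$ must always dominate $\{\alpha_n\}$ on intervals. When $\limsup\theta_n<1$, we characterize the sequences $\{\theta_n\}$ for which this domination is also sufficient (Theorem \ref{T3}). If $\{\theta_n\}$ has bounded variation, domination is necessary and sufficient (Corollary \ref{C1}). The sufficiency statements come from Theorem \ref{T1}, which also weakens (i), allows $\cT$ to be quasi-nonexpansive, and covers every $\{\theta_n\}$ with $\alpha_n=o(\gamma_n)$. We work only in Hilbert spaces, give no rates, and do not classify every individual pair of parameter sequences.

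The proofs in \cite{Dinis,Dixit} begin by showing that consecutive iterates approach each other, and this step uses the bounded variation of $\{\theta_n\}$. We show instead that most iterates begin a long stretch on which (\ref{alg}) follows an orbit of a single nonexpansive operator, and we prove an ergodic statement for such orbits. The averaging arguments build on those of Baillon \cite{Baillon} and Bruck \cite{Bruck}. Shioji and Takahashi \cite{Shioji} have used averaging, in the form of Banach limits, for Halpern's method. The passage from spectral measures to Bohr sets through Wiener's lemma is familiar in combinatorial number theory \cite{BFW}.

Section \ref{s2} contains the conditions on the parameters and some lemmas. Section \ref{s3} proves the convergence theorem and the two characterizations. Section \ref{s4} treats splitting algorithms, and Section \ref{s5} gives examples.

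\section{Preliminaries}\label{s2}

An \emph{interval} is a finite nonempty set of consecutive elements of $\mathbb N=\{1,2,\dots\}$, such as $[m,n)=\{m,\dots,n-1\}$. We write $|J|$ for the cardinality of $J$, and $c(A)=\sum_{k\in A}c_k$ for a sequence $\{c_k\}$ and a finite set $A$. Note that $\gamma_k\le1/4$, so $|J|\ge4\gamma(J)$.

A \emph{weight} is a finitely supported probability vector $\nu=(\nu_k)_{k\ge0}$. It is a weight on $J$ if it vanishes outside $J$, and then $\nu\le\gamma$ means that $\nu_k\le\gamma_k$ for all $k\in J$. For $\zeta$ in the unit circle $\mathbb T$, put
\[
\hat\nu(\zeta)=\sum_k\nu_k\zeta^k,\qquad \kappa_L(\zeta)=\frac1L\sum_{h=0}^{L-1}\zeta^h .
\]
Let $\mathcal M$ be the set of finite positive Borel measures $\sigma$ on $\mathbb T$ with $\sigma(\{1\})=0$. The norm of $L^2(\sigma)$ is denoted by $\|\cdot\|_\sigma$.

\begin{Definition}
A \emph{Bohr set} is a set of the form
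\begin{equation}\label{bohr}
\Lambda=\{k\in\mathbb N:\ |\zeta_i^k-\zeta_i^h|<\delta\ \text{ for } i=1,\dots,m\},
\end{equation}
where $\zeta_1,\dots,\zeta_m\in\mathbb T$, $h\in\mathbb Z$ and $\delta>0$. Examples are $\mathbb N$ and the residue classes.
\end{Definition}

\begin{Definition}
We use the following conditions on the parameters.
\begin{enumerate}
\item[(E)] $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $|\alpha_{n+1}-\alpha_n|\le t_n\alpha_n+s_n$, where $t_n,s_n\ge0$, $t_n\to0$ and $\sum s_n<\infty$.
\item[(B)] For every Bohr set $\Lambda$, $\gamma(\Lambda\cap J)\to\infty$ as the length of the interval $J$ tends to infinity.
\item[(D)] $\gamma(J_j)\to\infty$ for every sequence of intervals with $\min J_j\to\infty$ and $\inf_j\alpha(J_j)>0$.
\item[(S)] For all $\sigma\in\mathcal M$ and $\varepsilon>0$ there is $C$ such that every interval $J$ with $\gamma(J)\ge C$ carries a weight $\nu\le\gamma$ with $\|\hat\nu\|_\sigma\le\varepsilon$.
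\end{enumerate}
\end{Definition}

Condition (E) combines the conditions of \cite{Wittmann} and \cite{Xu}, in the manner of Cho et al.\ \cite{Cho}, and follows from (i). Conditions (B) and (S) involve only $\{\theta_n\}$.

\begin{Definition}
An operator $T:\HH\to\HH$ with $\Fix(T)\neq\emptyset$ is \emph{quasi-nonexpansive} if $\|Tx-q\|\le\|x-q\|$ for all $x\in\HH$ and $q\in\Fix(T)$. We say that $Id-T$ is \emph{demiclosed at $0$} if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.
\end{Definition}

The fixed point set of a quasi-nonexpansive operator is closed and convex, and $Id-T$ is demiclosed at $0$ whenever $T$ is nonexpansive \cite{BC}. We also need two classical facts \cite[Chapter I]{Katznelson}. By Herglotz's theorem, every positive definite sequence on $\mathbb Z$ has the form $h\mapsto\int\zeta^h\,d\tau$ for a finite positive measure $\tau$ on $\mathbb T$. By Wiener's lemma, $N^{-1}\sum_{|h|<N}|\int\zeta^h\,d\tau|\to0$ if $\tau$ has no atoms.

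The first lemma is the standard argument behind Baillon's ergodic theorem.

\begin{Lemma}\label{L1}
Let $R:\HH\to\HH$ be nonexpansive with $\Fix(R)\ne\emptyset$, let $\{u_j\}$ be bounded and let $L_j\to\infty$. Then every weak cluster point of $z_j=L_j^{-1}\sum_{h=0}^{L_j-1}R^hu_j$ belongs to $\Fix(R)$.
\end{Lemma}
\begin{proof}
With sums over $0\le h<L_j$, we have
\begin{align*}
\sum\|R^hu_j-z_j\|^2+L_j\|z_j-Rz_j\|^2&=\sum\|R^hu_j-Rz_j\|^2\\
&\le\|u_j-Rz_j\|^2+\sum\|R^hu_j-z_j\|^2 .
\end{align*}
Hence $z_j-Rz_j\to0$, and demiclosedness applies.
\end{proof}

\begin{Lemma}\label{L2}
Let $T$ be quasi-nonexpansive with $Id-T$ demiclosed at $0$, and let $\{x_k\}$ be bounded. If weights $\nu^j$ satisfy $\sum_k\nu^j_k\|x_k-Tx_k\|\to0$ and $\sum_k\nu^j_kx_k\rightharpoonup z$, then $z\in\Fix(T)$.
\end{Lemma}
\begin{proof}
Otherwise there is $v$ with $\langle v,q-z\rangle\ge2$ for all $q\in\Fix(T)$. By weak compactness and demiclosedness, there is $\eta>0$ such that $\|x_k-Tx_k\|\le\eta$ implies $\langle v,x_k-z\rangle\ge1$. The $\nu^j$-mass of the remaining indices tends to $0$. Thus $\liminf_j\langle v,\sum_k\nu_k^jx_k-z\rangle\ge1$, a contradiction.
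\end{proof}

\begin{Lemma}\label{L3}
Every nonempty separable closed convex set $Q\subset\HH$ contains a point $q$ with the following property: a continuous affine function which is nonnegative on $Q$ and vanishes at $q$ vanishes on $Q$.
\end{Lemma}
\begin{proof}
Take $q=\sum c_iq_i$, where $\{q_i\}$ is dense in $Q$, $c_i>0$, $\sum c_i=1$ and $\sum c_i\|q_i\|<\infty$. Such a function then vanishes at every $q_i$.
\end{proof}

\begin{Lemma}\label{L4}
Condition \emph{(S)} holds in each of the following cases:
\begin{enumerate}
\item[(a)] \emph{(B)} holds;
\item[(b)] $\gamma_{n+1}\ge c\gamma_n-s_n$ for all $n$, where $0<c\le1$, $s_n\ge0$ and $\sum s_n<\infty$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix $\sigma\in\mathcal M$ and $\varepsilon>0$. We may assume that $\sigma(\mathbb T)\le1$.

(a) Write $\sigma=\sigma_1+\sigma_2+\sigma_3$, where $\sigma_1$ is carried by finitely many points $\zeta_1,\dots,\zeta_m\ne1$, $\sigma_2(\mathbb T)\le\varepsilon^2$ and $\sigma_3$ has no atoms. Choose $L$ with $|\kappa_L(\zeta_i)|\le\varepsilon$ for all $i$. For $0\le h<L$, let $\Lambda_h$ be the set (\ref{bohr}) with $\delta=\varepsilon$. Cutting intervals into pieces of a fixed large length and using (B), we find $c>0$ such that $\gamma(\Lambda_h\cap J)\ge c|J|$ for all these $h$ and all sufficiently long $J$. Define
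\[
\nu_k=\frac1L\sum_{h=0}^{L-1}\frac{\gamma_k\mathbf 1_{\Lambda_h\cap J}(k)}{\gamma(\Lambda_h\cap J)} .
\]
This is a weight on $J$ with $\nu_k\le\gamma_k/(c|J|)$, and $|\hat\nu(\zeta_i)-\kappa_L(\zeta_i)|\le\varepsilon$. Moreover,
\[
\|\hat\nu\|_{\sigma_3}^2=\sum_{k,l\in J}\nu_k\nu_l\int\zeta^{k-l}d\sigma_3\le\frac1{c^2|J|}\sum_{|h|<|J|}\Big|\int\zeta^hd\sigma_3\Big| ,
\]
which tends to $0$ as $|J|\to\infty$. So $\nu\le\gamma$ and $\|\hat\nu\|_\sigma^2\le6\varepsilon^2$ for all long $J$. Since $|J|\ge4\gamma(J)$, this proves (S).

(b) By dominated convergence, $\|\kappa_L\|_\sigma\le\varepsilon$ for some $L$. Put
\[
\tilde\gamma_k=\min_{0\le h<L}\gamma_{k+h},\qquad J^\circ=\{k:[k,k+L)\subset J\}.
\]
Then $\tilde\gamma_k\ge c^L\gamma_k-s([k,k+L))$. Hence
$\tilde\gamma(J^\circ)\ge c^L(\gamma(J)-L)-L\sum s_n\ge1$
when $\gamma(J)$ is large. The weight
\[
\nu=\frac1{L\,\tilde\gamma(J^\circ)}\sum_{k\in J^\circ}\tilde\gamma_k\mathbf 1_{[k,k+L)}
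\]
then satisfies $\nu\le\gamma$ and $|\hat\nu|\le|\kappa_L|$.
\end{proof}

\section{Tikhonov Regularized Fixed Point Algorithm with General Relaxation}\label{s3}

In this section we first prove strong convergence of the algorithm below, and then show that the conditions on its relaxation parameters cannot be improved. We write $\cT_\theta=(1-\theta)Id+\theta\cT$.

\begin{Algorithm}[\cite{Dixit}]\label{A1}
Given $\cS,\cT:\HH\to\HH$, a point $y_1\in\HH$ and $\{e_n\},\{\theta_n\}\subset[0,1]$, set
\[
x_n=e_ny_n,\qquad y_{n+1}=\cS\cT_{\theta_n}x_n\qquad(n\in\mathbb N).
\]
\end{Algorithm}

The algorithm controls $\|x_k-\cT x_k\|$ only at the times selected by $\{\gamma_k\}$, and these may be very sparse. The next proposition transfers information from such times to ordinary means.

\begin{Proposition}\label{P1}
Assume \emph{(S)}. Let $\HH$ be separable, let $R:\HH\to\HH$ be nonexpansive with $F:=\Fix(R)\neq\emptyset$, and let $K\subset\HH$ be closed. Let $J_j$ be intervals with $\gamma(J_j)\to\infty$, and let $\xi^j_k$, $k\ge\min J_j$, be uniformly bounded vectors with $\xi^j_{k+1}=R\xi^j_k$. Suppose that $K$ contains the limit of $\sum_k\nu_k^j\xi_k^j$ whenever, along some subsequence, $\nu^j\le\gamma$ are weights on $J_j$ and these sums converge weakly.

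Then, along a subsequence, there are intervals $I_j\subset J_j$ such that $|I_j|^{-1}\sum_{k\in I_j}\xi_k^j$ converges weakly to a point of $F\cap K$.
\end{Proposition}

\begin{proof}
\emph{Step 1. Choice of the intervals.}
Let $\{f_i\}_{i\ge1}$ be dense in $F$. Both $\|\xi_k^j-f_i\|$ and $\|\xi_{k+i}^j-\xi_k^j\|$ are nonincreasing in $k$, and their sum has a bound $M_i>0$ independent of $j$ and $k$. Thus
\[
\Phi_j(k)=\sum_{i\ge1}2^{-i}M_i^{-1}\big(\|\xi_k^j-f_i\|+\|\xi_{k+i}^j-\xi_k^j\|\big)
\]
is nonincreasing in $k$, with values in $[0,1]$. Choose $N_j\to\infty$ so that $J_j$ contains $2N_j$ adjacent intervals, each of $\gamma$-mass at least $N_j$, and group them into $N_j$ consecutive pairs. One pair, say $I_j=[a_j,b_j)$ and $[b_j,c_j)$, satisfies $\Phi_j(a_j)-\Phi_j(c_j)\le1/N_j$.

We have $\gamma(I_j)\to\infty$ and $c_j-b_j\to\infty$. For each $f\in F$ and $h\ge1$, the oscillations of $\|\xi_k^j-f\|$ and of $\|\xi_{k+h}^j-\xi_k^j\|$ over $a_j\le k\le c_j$ tend to $0$.

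By Lemma \ref{L1}, along a subsequence the means of $\xi^j_k$ over $I_j$ converge weakly to a point of $F$. After a translation, this point is $0$. It remains to prove that $0\in K$.

Let $M$ bound all $\|\xi_k^j\|$. Since $0\in F$, the norms $\|\xi_k^j\|$ are nonincreasing in $k$ and
\[
\delta_j:=\|\xi_{a_j}^j\|^2-\|\xi_{c_j}^j\|^2\to0 .
\]
For $f\in F$, polarization shows that the oscillation of $\langle\xi_k^j,f\rangle$ over $a_j\le k\le c_j$ tends to $0$. Its mean over $I_j$ also tends to $0$. Therefore
\begin{equation}\label{orth}
\max_{a_j\le k\le c_j}|\langle\xi_k^j,f\rangle|\to0\qquad(f\in F).
\end{equation}

\emph{Step 2. A spectral measure.}
By polarization and a diagonal argument, we may assume that for each $h\ge0$ the numbers $\langle\xi_k^j,\xi_{k+h}^j\rangle$ converge to a limit $\Gamma(h)$, uniformly for $a_j\le k\le c_j-h$. Put $\Gamma(-h)=\Gamma(h)$. The matrices $(\Gamma(h-h'))$ are limits of Gram matrices, so $\Gamma(h)=\int\zeta^hd\tau$ for a finite positive measure $\tau$. For every real polynomial $P(\zeta)=\sum P_h\zeta^h$, it follows that
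\begin{equation}\label{gram}
\Big\|\sum_hP_h\xi_{l+h}^i\Big\|\to\|P\|_\tau\quad\text{as }i\to\infty,\text{ uniformly in }l\in I_i .
\end{equation}
Let $\sigma\in\mathcal M$ be the restriction of $\tau$ to $\mathbb T\setminus\{1\}$. We claim that for every fixed weight $\mu$ and every $w\in\HH$,
\begin{equation}\label{weak}
\limsup_{i\to\infty}\ \max_{l\in I_i}\Big\langle w,\sum_h\mu_h\xi_{l+h}^i\Big\rangle\le\|w\|\,\|\hat\mu\|_\sigma .
\end{equation}
Let $l_i$ attain the maximum. The polynomial $\hat\mu-\kappa_L$ vanishes at $1$, so $\|\hat\mu-\kappa_L\|_\tau\to\|\hat\mu\|_\sigma$ as $L\to\infty$. By (\ref{gram}), we can let $L_i\to\infty$ so slowly that $L_i\le c_i-b_i$ and
\[
\Big\|\sum_h\mu_h\xi_{l_i+h}^i-z_i\Big\|\to\|\hat\mu\|_\sigma,\qquad\text{where } z_i=\frac1{L_i}\sum_{h=0}^{L_i-1}\xi_{l_i+h}^i .
\]
Every weak cluster point of $\{z_i\}$ lies in $F$ by Lemma \ref{L1} and is orthogonal to $F$ by (\ref{orth}). Hence $z_i\rightharpoonup0$, and (\ref{weak}) follows.

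\emph{Step 3. The point $0$ lies in $K$.}
Fix $\varepsilon>0$. By (S), for large $j$ there is a weight $\nu^j\le\gamma$ on $I_j$ with $\|\hat\nu^j\|_\sigma\le\varepsilon$. Along a subsequence, $g_j:=\sum_k\nu_k^j\xi_k^j\rightharpoonup g$, and $g\in K$ by hypothesis.

Fix $j$, and let $i$ be so large that $c_i-b_i\ge|I_j|$. For $k\in I_j$ and $l\in I_i$, nonexpansiveness of $R^{b_j-k}$ gives $\|\xi_{b_j}^j-\xi_{l+b_j-k}^i\|\le\|\xi_k^j-\xi_l^i\|$. Expanding the squares, we get
\[
2\langle\xi_k^j,\xi_l^i\rangle\le2\langle\xi_{b_j}^j,\xi_{l+b_j-k}^i\rangle+\delta_j+\delta_i .
\]
Multiplying by $\nu_k^j\nu_l^i$ and summing yields
\[
2\langle g_j,g_i\rangle\le2\max_{l\in I_i}\Big\langle\xi_{b_j}^j,\sum_h\mu_h\xi_{l+h}^i\Big\rangle+\delta_j+\delta_i ,
\]
where $\mu_h=\nu^j_{b_j-h}$ for $1\le h\le|I_j|$ and $\mu_h=0$ otherwise. We have $|\hat\mu|=|\hat\nu^j|$ on $\mathbb T$. Letting $i\to\infty$ and using (\ref{weak}), we obtain $2\langle g_j,g\rangle\le2M\varepsilon+\delta_j$. Letting $j\to\infty$ gives $\|g\|^2\le M\varepsilon$. Since $\varepsilon$ is arbitrary and $K$ is closed, $0\in K$.
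\end{proof}

\begin{Theorem}\label{T1}
Let $\cS:\HH\to\HH$ be nonexpansive, let $\cT:\HH\to\HH$ be quasi-nonexpansive with $Id-\cT$ demiclosed at $0$, and let $\Omega=\Fix(\cS)\cap\Fix(\cT)\ne\emptyset$. Assume \emph{(E)} and one of the following:
\begin{enumerate}
\item[(a)] \emph{(D)} and \emph{(S)} hold, and $\limsup\theta_n<1$;
\item[(b)] \emph{(D)} and \emph{(S)} hold, $\liminf\theta_n>0$, and $\cT$ is nonexpansive;
\item[(c)] $\alpha_n=o(\gamma_n)$.
\end{enumerate}
Then the sequence $\{y_n\}$ of Algorithm \ref{A1} converges strongly to $p=\proj_\Omega(0)$.
\end{Theorem}

\begin{proof}
Put $r_n=\|x_n-\cT x_n\|$. The letter $C$ denotes constants independent of all indices.

\emph{Step 1. Basic estimates.}
For every $q\in\Omega$,
\begin{equation}\label{fejer}
\|y_{n+1}-q\|^2\le\|\cT_{\theta_n}x_n-q\|^2\le\|x_n-q\|^2-\gamma_nr_n^2 .
\end{equation}
Also $\|x_n-q\|\le e_n\|y_n-q\|+\alpha_n\|q\|$. Hence $\{y_n\}$ is bounded and $\|x_n-y_n\|\le C\alpha_n$.

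Let $R=\cS$ in cases (a) and (c), and $R=\cS\cT$ in case (b). Then $R$ is nonexpansive and $\Fix(R)\cap\Fix(\cT)=\Omega$. We have $\|y_{n+1}-\cS x_n\|\le\theta_nr_n$ and $\|y_{n+1}-\cS\cT x_n\|\le(1-\theta_n)r_n$. So, for large $n$,
\begin{equation}\label{defect}
\|y_{n+1}-Ry_n\|\le
\begin{cases}
C(\gamma_nr_n+\alpha_n)&\text{in cases (a) and (b)},\\
C(r_n+\alpha_n)&\text{in case (c)}.
\end{cases}
\end{equation}

The smallest $R$-invariant $\mathbb Q$-linear subspace containing $p$ and all $y_n$ is countable. Its closure $\HH_0$ is a separable Hilbert space invariant under $R$. From now on, $q$ is the point given by Lemma \ref{L3} for $\Omega\cap\HH_0$. Put
\[
d_n=\|x_n-q\|^2-\|y_{n+1}-q\|^2\ge\gamma_nr_n^2 .
\]
For every interval $J=[m,n)$, telescoping gives
\begin{equation}\label{energy}
\big|\,\|y_m-q\|^2-\|y_n-q\|^2-d(J)\big|\le C\alpha(J),\qquad d(J)\le C(1+\alpha(J)).
\end{equation}

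\emph{Step 2. Negligible sets of indices.}
For large $n$, let $W_n=[m_n,n)$ be the shortest interval of this form with $\alpha(W_n)\ge1$. By (E),
\[
\alpha(W_n)\le2,\qquad m_n\to\infty,\qquad V_n:=\sum_{k\in W_n}|\alpha_{k+1}-\alpha_k|\to0 .
\]
Call $A\subset\mathbb N$ \emph{negligible} if $\alpha(A\cap W_n)\to0$. Finite sets are negligible, and so are subsets and finite unions of negligible sets. If $A$ is negligible, so is $A'=\{k:k+1\in A\}$, because $\alpha(A'\cap W_n)\le\alpha(A\cap W_n)+\alpha_n+V_n$.

In case (c), (\ref{energy}) gives $\sum_{k\in W_n}\alpha_kr_k^2\le o(1)\,d(W_n)\to0$. Hence $\{k:r_k>\eta\}$ is negligible for each $\eta>0$. It follows that, for each $L\in\mathbb N$, the set
\[
N_L=\Big\{k:\max_{0\le h<L}(r_{k+h}+\alpha_{k+h})>L^{-2}\Big\}
\]
is negligible.

In cases (a) and (b), condition (D) gives $\gamma(W_n)\to\infty$, so $\sum\gamma_k=\infty$. Let $J(k,L)$ be the shortest interval starting at $k$ with $\gamma$-mass at least $L$. Its $\gamma$-mass is at most $L+1$. By (D), $\alpha(J(k,L))\to0$ as $k\to\infty$ with $L$ fixed. In these two cases we put
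\[
N_L=\{k:d(J(k,L))>L^{-3}\},
\]
and we claim that this set is negligible too. Cover $N_L\cap W_n$ by disjoint intervals $J(k,L)$, each time taking for $k$ the first element not yet covered. For large $n$ these intervals lie in one interval of $\alpha$-mass at most $3$. By (\ref{energy}), there are at most $4CL^3$ of them. Their $\alpha$-masses tend to $0$ uniformly as $n\to\infty$, which proves the claim.

\emph{Step 3. Local means.}
Put $\bar y_{k,L}=L^{-1}\sum_{h=0}^{L-1}y_{k+h}$ and fix $\varepsilon>0$. We show that
\[
A_L=\{k:\langle p,p-\bar y_{k,L}\rangle>\varepsilon\}
\]
is negligible for at least one $L$.

Suppose not. Then each $A_L\setminus N_L$ is infinite, and we choose $k_L\ge L$ in it. In cases (a) and (b) we take $k_L$ so large that $J_L:=J(k_L,L)$ satisfies $\alpha(J_L)\le1/L$. Along a subsequence, $\bar y_{k_L,L}\rightharpoonup z$, and $\langle p,p-z\rangle\ge\varepsilon$. Since $\langle p,p-w\rangle\le0$ for all $w\in\Omega$, we get a contradiction once we prove that $z\in\Omega$. Put
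\[
\xi_k^L=R^{k-k_L}y_{k_L}\qquad(k\ge k_L).
\]
These vectors lie in $\HH_0$ and are uniformly bounded.

In case (c), summing (\ref{defect}) gives $\|y_k-\xi_k^L\|\le C/L$ on $[k_L,k_L+L)$. Thus $z\in\Fix(R)$ by Lemma \ref{L1}. As $r_k+\alpha_k\le L^{-2}$ on this interval, $z\in\Fix(\cT)$ by Lemma \ref{L2}. Hence $z\in\Omega$.

In cases (a) and (b), the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
\sum_{k\in J_L}\gamma_kr_k\le\big(\gamma(J_L)\,d(J_L)\big)^{1/2}\le\big((L+1)L^{-3}\big)^{1/2}\to0 .
\end{equation}
Summing (\ref{defect}), we obtain
\begin{equation}\label{shadow}
\max_{k\in J_L}\big(\|y_k-\xi_k^L\|+\|x_k-\xi_k^L\|\big)\to0 .
\end{equation}
Since $[k_L,k_L+L)\subset J_L$, Lemma \ref{L1} again gives $z\in\Fix(R)$.

We apply Proposition \ref{P1} in $\HH_0$, with $K=\Fix(\cT)\cap\HH_0$, to the intervals $J_L\setminus[k_L,k_L+L)$. Their $\gamma$-masses are at least $3L/4$. The hypothesis on $K$ follows from (\ref{small}), (\ref{shadow}) and Lemma \ref{L2}. Along a subsequence we obtain intervals $I_L\subset J_L$, lying to the right of $[k_L,k_L+L)$, over which the means of $\xi_k^L$ converge weakly to some $z'\in\Omega\cap\HH_0$.

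To compare $z$ with $z'$, pass to a further subsequence along which
\[
\Delta(w)=\lim_L\Big(\frac1L\sum_{h=0}^{L-1}\|\xi_{k_L+h}^L-w\|^2-\frac1{|I_L|}\sum_{k\in I_L}\|\xi_k^L-w\|^2\Big)
\]
exists for $w=0$. It then exists for all $w$, and $\Delta(w)=\Delta(0)-2\langle z-z',w\rangle$. Distances to a fixed point of $R$ do not increase along an orbit, so $\Delta\ge0$ on $\Fix(R)$. By (\ref{energy}), the oscillation of $\|y_k-q\|^2$ on $J_L$ is at most $d(J_L)+C\alpha(J_L)\to0$. Together with (\ref{shadow}), this gives $\Delta(q)=0$. By the choice of $q$, the function $\Delta$ vanishes on $\Omega\cap\HH_0$. Consequently,
\[
0\le\Delta(z)=\Delta(z')-2\|z-z'\|^2=-2\|z-z'\|^2 .
\]
Thus $z=z'\in\Omega$, as required.

\emph{Step 4. Strong convergence.}
From (\ref{fejer}) and $x_k-p=e_k(y_k-p)-\alpha_kp$, we get
\[
\|y_{k+1}-p\|^2\le e_k\|y_k-p\|^2+\alpha_k\big(2\langle p,p-y_k\rangle+C\alpha_k\big).
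\]
For a given $n$, put $\omega_k=\alpha_k\prod_{k<i<n}e_i$ for $k\in W_n$, and $\omega_k=0$ for other $k\in\mathbb Z$. Then $\omega_k\le\alpha_k$ on $W_n$ and $\sum_k\omega_k\le1$. Iterating over $W_n$ gives
\begin{equation}\label{window}
\|y_n-p\|^2\le\exp(-1)\|y_{m_n}-p\|^2+2\sum_k\omega_k\langle p,p-y_k\rangle+o(1).
\end{equation}
The products in $\omega_k$ are monotone in $k$ and lie in $[0,1]$. Therefore
\[
\sum_{k\in\mathbb Z}|\omega_{k+1}-\omega_k|\le V_n+3\max_{k\in W_n}\alpha_k\to0 ,
\]
and so $\sum_k\omega_k(y_k-\bar y_{k,L})\to0$ for each fixed $L$. With $L$ from Step 3,
\[
\sum_k\omega_k\langle p,p-\bar y_{k,L}\rangle\le\varepsilon+C\alpha(A_L\cap W_n)=\varepsilon+o(1).
\]
By (\ref{window}), the number $\ell=\limsup\|y_n-p\|^2$ satisfies $\ell\le\exp(-1)\ell+2\varepsilon$. As $\varepsilon$ is arbitrary, $\ell=0$.
\end{proof}

We turn to necessity. All the counterexamples use nonexpansive operators.

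\begin{Definition}
The pair $(e,\theta)=(\{e_n\},\{\theta_n\})$ is \emph{admissible} if Algorithm \ref{A1} converges strongly to $\proj_\Omega(0)$ in every real Hilbert space, for all nonexpansive $\cS,\cT$ with $\Omega\neq\emptyset$ and every $y_1$.
\end{Definition}

\begin{Lemma}\label{L5}
Let $\alpha_n\to0$, and let $J_j$ be intervals with $\min J_j\to\infty$ and $\inf_j\alpha(J_j)>0$. Suppose that there are positively homogeneous nonexpansive operators $\cS,\cT$, a vector $u$ with $\proj_\Omega(u)=0$, a number $a>0$ and unit vectors $\xi_k^j$ such that $\langle u,\xi_k^j\rangle=a$ for all $j,k$ and
\[
\sup_j\sum_{k\in J_j}\eta_k^j<\infty,\qquad\text{where }\eta_k^j=\|\cS\cT_{\theta_k}\xi_k^j-\xi_{k+1}^j\| .
\]
Then $(e,\theta)$ is not admissible.
\end{Lemma}
\begin{proof}
Suppose that it is, and run the algorithm with $\cS(\cdot+u)-u$ and $\cT(\cdot+u)-u$. Then $w_n:=y_n+u\to\proj_\Omega(u)=0$. Moreover $w_{n+1}=\cS\cT_{\theta_n}v_n$, where $v_n=w_n+\alpha_n(u-w_n)\to0$.

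Fix $s>0$. By homogeneity,
\[
\|w_{k+1}-s\xi_{k+1}^j\|\le\|v_k-s\xi_k^j\|+s\eta_k^j .
\]
For large $j$ and $k\in J_j$, both norms are at most $2s$. Hence
\[
\|w_{k+1}-s\xi_{k+1}^j\|^2-\|v_k-s\xi_k^j\|^2\le4s^2\eta_k^j .
\]
For large $j$ and $k\in J_j$ we also have
\[
\|v_k-s\xi_k^j\|^2-\|w_k-s\xi_k^j\|^2=\alpha_k\langle u-w_k,v_k+w_k-2s\xi_k^j\rangle\le-sa\alpha_k .
\]
Add the last two inequalities and sum over $J_j$. The left side telescopes to a difference of two numbers which both tend to $s^2$. Therefore $a\inf_j\alpha(J_j)\le4s\sup_j\sum_{k\in J_j}\eta_k^j$. This is false for small $s$.
\end{proof}

\begin{Proposition}\label{P2}
Let $\alpha_n\to0$ and let $(e,\theta)$ be admissible. If $\Lambda$ is a Bohr set and $J_j$ are intervals with $\min J_j\to\infty$ and $\inf_j\alpha(J_j)>0$, then $\gamma(\Lambda\cap J_j)\to\infty$. In particular, \emph{(D)} holds.
\end{Proposition}
\begin{proof}
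Let $\Lambda$ be given by (\ref{bohr}), and put $g=(\zeta_1,\dots,\zeta_m)$. Let $G$ be the closed subgroup of $\mathbb T^m$ generated by $g$, with its Haar probability measure and the invariant metric $\max_i|x_i-x_i'|$. Let $A\subset G$ be the open ball of radius $\delta/2$ about the identity. On the real space $L^2(G)$, define
\[
(\cS f)(x)=|f(g^{-1}x)|,\qquad \cT f=(1-2\cdot\mathbf 1_{g^hA})f .
\]
Both operators are nonexpansive and positively homogeneous. A fixed point of $\cS$ is nonnegative and invariant under $g$. It is then invariant under $G$, hence constant. A fixed point of $\cT$ vanishes on $g^hA$, which has positive measure. Thus $\Omega=\{0\}$.

Take $u=\mathbf 1_G$ and $\xi_k=\mathbf 1_{g^kA}/\|\mathbf 1_A\|$, so that $\langle u,\xi_k\rangle=\|\mathbf 1_A\|>0$ and $\cS\xi_k=\xi_{k+1}$. The operator $\cT_{\theta_k}$ multiplies by $1-2\theta_k$ on $g^hA$ and by $1$ elsewhere. If $k\notin\Lambda$, then $g^kA\cap g^hA=\emptyset$. Consequently,
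\[
\|\cS\cT_{\theta_k}\xi_k-\xi_{k+1}\|\le(1-|1-2\theta_k|)\mathbf 1_\Lambda(k)\le4\gamma_k\mathbf 1_\Lambda(k).
\]
By Lemma \ref{L5}, $\gamma(\Lambda\cap J_j)$ has no bounded subsequence. Taking $\Lambda=\mathbb N$ gives (D).
\end{proof}

We can now state the exact replacement for condition (ii).

\begin{Theorem}\label{T2}
Let $\{\theta_n\}\subset[0,1]$ satisfy $\limsup\theta_n<1$ or $\liminf\theta_n>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $(e,\theta)$ is admissible for every $\{e_n\}$ satisfying \emph{(i)};
\item[(b)] $(e,\theta)$ is admissible for every $\{e_n\}$ satisfying \emph{(E)};
\item[(c)] condition \emph{(B)} holds.
\end{enumerate}
\end{Theorem}
\begin{proof}
Assume (B) and (E). Then (S) holds by Lemma \ref{L4}. If $\min J_j\to\infty$ and $\inf_j\alpha(J_j)>0$, then $|J_j|\to\infty$, and (B) with $\Lambda=\mathbb N$ gives $\gamma(J_j)\to\infty$. So (D) holds, and Theorem \ref{T1} shows that (c) implies (b). Clearly (b) implies (a).

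Suppose that (B) fails. Then there are a Bohr set $\Lambda$ and intervals $J_j$ with $|J_j|\to\infty$ and $\sup_j\gamma(\Lambda\cap J_j)<\infty$. Passing to their right halves and then to a subsequence, we may assume that they are disjoint and $|J_j|\ge4^j$. The sequence
\[
\alpha_k=2^{-k-1}+\sum_j|J_j|^{-1}\mathbf 1_{J_j}(k)
\]
satisfies (i), and $\alpha(J_j)\ge1$. By Proposition \ref{P2}, the resulting pair is not admissible. So (a) implies (c).
\end{proof}

Condition (D) is necessary by Proposition \ref{P2}. The next result shows that (S) is precisely what makes it sufficient.

\begin{Theorem}\label{T3}
Let $\limsup\theta_n<1$. Then $(e,\theta)$ is admissible for every $\{e_n\}$ satisfying \emph{(i)} and \emph{(D)} if and only if \emph{(S)} holds.
\end{Theorem}
\begin{proof}
Sufficiency is contained in Theorem \ref{T1}. Suppose that (S) fails. Then there are $\sigma\in\mathcal M$, $\varepsilon>0$ and intervals $J_j$ with $\gamma(J_j)\to\infty$ such that every weight $\nu\le\gamma$ on $J_j$ has $\|\hat\nu\|_\sigma>\varepsilon$. The last property passes to subintervals. So we may assume that the $J_j$ are disjoint and that $J_j$ is partitioned into $2^j$ intervals, called its pieces, each of $\gamma$-mass at least $2^j$.

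\emph{Step 1. The regularization parameters.}
Put $\alpha_k=2^{-k-1}+2^{-j}/|P|$ if $k$ lies in a piece $P$ of $J_j$, and $\alpha_k=2^{-k-1}$ otherwise. Then $\alpha(J_j)\ge1$. Since $|P|\ge2^j$, the pieces of $J_j$ contribute at most $2\cdot2^j\cdot4^{-j}$ to the total variation. Hence (i) holds. An interval of bounded $\gamma$-mass which starts sufficiently late contains no whole piece, so it meets at most two pieces. Its $\alpha$-mass therefore tends to $0$ as its starting point tends to infinity. This proves (D).

\emph{Step 2. The operators.}
Regard the complex space $L^2(\sigma)$ as a real Hilbert space, with $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\sigma$. Let $U$ be multiplication by $\bar\zeta$. This isometry has no nonzero fixed vector, since $\sigma(\{1\})=0$.

The functions $\hat\nu$, for weights $\nu\le\gamma$ on $J_j$, form a nonempty compact convex set. Let $f_j$ be its element of least norm and put $g_j=f_j/\|f_j\|$. For all these weights,
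\[
\sum_k\nu_k\langle U^kg_j,1\rangle=\langle g_j,\hat\nu\rangle\ge\|f_j\|>\varepsilon .
\]
Hence $Z_j=\{k\in J_j:\langle U^kg_j,1\rangle<\varepsilon\}$ satisfies $\gamma(Z_j)<1$. Indeed, otherwise the weight $\gamma\mathbf 1_{Z_j}/\gamma(Z_j)$ would violate this inequality.

On $\mathbb R\oplus L^2(\sigma)$, let $\cS(t,f)=(t,Uf)$, and let $\cT$ be the projection onto the half-space $\{(t,f):\langle f,1\rangle\ge\varepsilon t\}$. Then $\Omega=\{(t,0):t\le0\}$, and $u=(1,0)$ has $\proj_\Omega(u)=0$. The unit vectors $\xi_k^j=(1,U^kg_j)/\sqrt2$ satisfy $\langle u,\xi_k^j\rangle=1/\sqrt2$ and
\[
\|\cS\cT_{\theta_k}\xi_k^j-\xi_{k+1}^j\|=\theta_k\|\cT\xi_k^j-\xi_k^j\|\le\theta_k\mathbf 1_{Z_j}(k)\qquad(k\in J_j).
\]
As $\theta_k\le C\gamma_k$ for large $k$, the sums of these errors over $J_j$ are bounded. By Lemma \ref{L5}, $(e,\theta)$ is not admissible.
\end{proof}

\begin{Corollary}\label{C1}
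Assume \emph{(E)}, and let $\{\theta_n\}\subset[0,1]$ satisfy $\sum|\theta_{n+1}-\theta_n|<\infty$. Then $(e,\theta)$ is admissible if and only if \emph{(D)} holds.
\end{Corollary}
\begin{proof}
The sequence $\{\theta_n\}$ converges, so $\limsup\theta_n<1$ or $\liminf\theta_n>0$. Since $|\gamma_{n+1}-\gamma_n|\le|\theta_{n+1}-\theta_n|$, Lemma \ref{L4}(b) gives (S). Now apply Theorem \ref{T1} and Proposition \ref{P2}.
\end{proof}

\section{Tikhonov Regularized Splitting Algorithms}\label{s4}

In this section we record the consequences for the forward-backward and Douglas--Rachford methods of \cite{Dixit}. We assume (E), together with either $\alpha_n=o(\gamma_n)$, or (D), (S) and one of the inequalities $\limsup\theta_n<1$, $\liminf\theta_n>0$. No necessity is claimed for these special operators. For a maximally monotone operator $A$, write $\mathsf J_A=(Id+A)^{-1}$ and $\mathsf R_A=2\mathsf J_A-Id$. Both are nonexpansive \cite{BC}.

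\subsection{Forward-Backward Algorithm}

\begin{Corollary}
For $i=1,2$, let $A_i$ be maximally monotone, let $B_i:\HH\to\HH$ be $\beta_i$-cocoercive and let $0<\lambda_i\le2\beta_i$. Suppose that $Z=\Zer(A_1+B_1)\cap\Zer(A_2+B_2)\neq\emptyset$. Then Algorithm \ref{A1} with
\[
\cT=\mathsf J_{\lambda_1A_1}(Id-\lambda_1B_1),\qquad \cS=\mathsf J_{\lambda_2A_2}(Id-\lambda_2B_2)
\]
converges strongly to $\proj_Z(0)$.
\end{Corollary}
\begin{proof}
Cocoercivity makes $Id-\lambda_iB_i$ nonexpansive. So $\cS$ and $\cT$ are nonexpansive, $\Omega=Z$, and Theorem \ref{T1} applies.
\end{proof}

\subsection{Douglas--Rachford Algorithm}

\begin{Corollary}
Let $A,B$ be maximally monotone with $\Zer(A+B)\ne\emptyset$, and let $\lambda>0$. Then Algorithm \ref{A1} with $\cS=\cT=\mathsf R_{\lambda A}\mathsf R_{\lambda B}$ converges strongly to $\bar y=\proj_{\Fix(\cT)}(0)$, and $\mathsf J_{\lambda B}x_n\to\mathsf J_{\lambda B}\bar y\in\Zer(A+B)$.
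\end{Corollary}
\begin{proof}
Use the identity $\Zer(A+B)=\mathsf J_{\lambda B}(\Fix(\cT))$ from \cite[Proposition 25.1]{BC}, Theorem \ref{T1} and the continuity of $\mathsf J_{\lambda B}$.
\end{proof}

\section{Examples}\label{s5}

We end with some explicit parameter sequences. The fractional part of $t$ is denoted by $\operatorname{frac}(t)$.

\begin{Example}
Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Let $\theta_n=(n+1)^{-b}$ for all $n$, or $\theta_n=1-(n+1)^{-b}$ for all $n$, where $b>0$. By Corollary \ref{C1}, the pair is admissible exactly when $b<a$.
\end{Example}

\begin{Example}
Fix $0<\delta<1$. Let $\theta_n=1/2$ if $\operatorname{frac}(n\sqrt2)\ge\delta$, and $0\le\theta_n\le2^{-n}$ otherwise. The exceptional indices have density $\delta$, but they contain a Bohr set. By Proposition \ref{P2}, no $\{e_n\}$ satisfying (E) gives an admissible pair.
\end{Example}

The remaining examples use the uniform form of Weyl's theorem \cite[Chapter 1]{KN}: if a nonconstant real polynomial $P$ has irrational leading coefficient, then $|J|^{-1}\sum_{n\in J}\exp(2\pi\mathrm iP(n))\to0$ as $|J|\to\infty$.

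Let $P_1,\dots,P_r$ be integer polynomials whose nontrivial integer combinations all have degree at least $2$. Let $V\subset(\mathbb R/\mathbb Z)^r$ be open and nonempty, and put
\[
E=\{n\in\mathbb N:(\sqrt2P_1(n),\dots,\sqrt2P_r(n))\in V\}.
\]
Then (B) holds whenever $\theta_n=1/2$ on $E$. To see this, take a Bohr set $\Lambda$, with $g$ and $G$ as in the proof of Proposition \ref{P2}. By Weyl's theorem and the formula for geometric sums, every nontrivial character of $(\mathbb R/\mathbb Z)^r\times G$, evaluated at $((\sqrt2P_i(n))_i,g^n)$, has mean over $n\in J$ tending to $0$ as $|J|\to\infty$. So the means of every continuous function tend to its Haar integral. Since $E\cap\Lambda$ is the set of visits to a nonempty open set, $\liminf_{|J|\to\infty}|E\cap\Lambda\cap J|/|J|>0$.

\begin{Example}
Fix $0<\delta<1$. Let $\theta_n=1/2$ if $\operatorname{frac}(n^2\sqrt2)<\delta$, and $\theta_n=0$ otherwise. Then $\cT$ is evaluated only on a set of iterations of density $\delta$. Nevertheless (B) holds, and by Theorem \ref{T2} every $\{e_n\}$ satisfying (E) gives an admissible pair.
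\end{Example}

\begin{Example}
The assumption that $\limsup\theta_n<1$ or $\liminf\theta_n>0$ cannot be deleted from Theorem \ref{T2}. Define $E$ from the polynomials $n^4,(n-1)^4,(n-2)^4$ and the set $V=(0,\frac12)\times(\frac12,1)^2$. The degree condition holds by a Vandermonde determinant. Elements of $E$ are at least $3$, and distinct elements differ by at least $3$. Put $\theta_n=1/2$ if $n\in E$, $\theta_n=1$ if $n+2\in E$, and $\theta_n=0$ otherwise. Then (B) holds.

On $\mathbb R^2$, let $\cS(s,t)=(t,s)$ and $\cT x=(\|x\|,0)$, so that $\Omega=\{0\}$. Set $\xi_1=(1,0)$ and $\xi_{k+1}=\cS\cT_{\theta_k}\xi_k$. By induction, every $\xi_k$ is $(1,0)$ or $(0,1)$. Indeed, for $n\in E$ the two preceding steps force $\xi_{n-1}=(0,1)$ and $\xi_n=(1,0)\in\Fix(\cT)$. Lemma \ref{L5} with $u=(1,1)$ shows that no $\{e_n\}$ satisfying (E) gives an admissible pair.
\end{Example}

\end{document}
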